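# A SHORT PROOF OF THE LAURENT–MASSART RISK BOUND FOR A QUADRATIC FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the main theorem of Laurent and Massart (2000), a nonasymptotic risk bound for penalized estimators of $\|s\|^2$ in Gaussian noise. The penalty, the summability condition and the range of loss exponents $r>0$ are unchanged. The proof rests on one observation: to the right of its mean, translating the argument of the $\chi^2(k)$ density by $2\sqrt{kx}+2x$ multiplies the density by at most $e^{-x}$. The theorem then reduces to the classical bound on the central moments of a sum of independent variables. No Laplace transform or tail inequality is used.

*Key words and phrases.* Quadratic functional, model selection, penalized estimator, chi-square density.

## 1. Introduction.

*The framework.* Let $s$ be an unknown element of a real Hilbert space $\mathbb H$. The data are

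$$Y(t)=\langle s,t\rangle+\frac{1}{\sqrt n}L(t),\qquad t\in\mathbb H,\tag{1.1}$$

where $L$ is an isonormal process, that is, a linear isometry from $\mathbb H$ onto a space of centered, jointly Gaussian variables. To estimate $\theta=\|s\|^2$, Laurent and Massart (2000) maximize the penalized squared norm of a projection estimator over a countable family of subspaces. Their Theorem 1 bounds the risk of this procedure, and their adaptation results for hyperrectangles, ellipsoids, $l_p$-bodies and Besov bodies are derived from it. Our aim is to simplify its proof.

*The known proof.* The only proof of the theorem that we know is the original one. It first dominates the error in each model by a chi-square variable minus the penalty. For $U$ with distribution $\chi^2(k)$, one then has to show that

$$\mathbb E\big[(U-k-2\sqrt{kx}-2x)_+^r\big]\le C(r)\,k^{r/2}e^{-x}.\tag{1.2}$$

Most of the work lies here. The log-Laplace transform of $U$ is bounded by comparing power series. A lemma of Birgé and Massart (1998) turns this into a deviation inequality. The deviation function is inverted, its inverse is bounded in a Gaussian and in an exponential regime, and the resulting tails are integrated. A second deviation inequality, for the lower tail, is proved and integrated to control underestimation.

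An explicit choice of the Chernoff parameter can replace the lemma of Birgé and Massart [see, for instance, Tseng and Volberg (2026), Appendix A], but this leaves the other steps in place. Gaussian concentration for $\sqrt U$ is not a substitute either. It gives the threshold $k+2\sqrt{2kx}+2x$ and so requires a larger penalty.

*Our method.* We compare the density $f$ of $U$ with its own translate:

$$f\big(u+2\sqrt{kx}+2x\big)\le e^{-x}f(u)\qquad\text{for all }u\ge k,\ x\ge0.\tag{1.3}$$

This follows in one line from $1+y+y^2/2\le e^y$ for $y\geq 0$, and the three terms of that polynomial correspond to the three terms of the penalty. By (1.3), the left side of (1.2) is at most $e^{-x}$ times its value at $x=0$. Only the central moment $\mathbb E|U-k|^r$ remains. A crude bound on it suffices, and the same bound controls underestimation.

*Related work.* We keep two ideas of Laurent and Massart (2000): the chi-square variable with one extra degree of freedom, and the separate treatment of the positive and negative parts of a supremum. Translating the variable of integration is the familiar way to bound the standard normal tail by $\frac12e^{-t^2/2}$. The closest chi-square argument that we know is that of Chen (2010), who bounds gamma tail probabilities by comparing densities with different scales. A translation suits our purpose better because it leaves the excess over the threshold unchanged, so it applies directly to moments. The chi-square density is also used directly by Johnstone (2001) for thresholding risks and by Inglot and Ledwina (2006) for tails. Baraud, Giraud and Huet (2009) calibrate penalties through expected excesses instead of tail probabilities. We have not found (1.3), or its application to this theorem, in the literature.

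Section 2 states the theorem. Section 3 contains the whole proof.

## 2. The penalized estimator and its risk.

2.1. *The procedure.* Let $(S_m)_{m\in\mathcal M^*}$ be a finite or countable family of linear subspaces of $\mathbb H$, with dimensions $1\le D_m<\infty$. The nonempty index set $\mathcal M$ is either $\mathcal M^*$ or $\mathcal M^*\cup\{0\}$, where $S_0=\{0\}$ and $D_0=0$. For $m\in\mathcal M$, choose an orthonormal basis $(\phi_\lambda)_{\lambda\in\Lambda_m}$ of $S_m$. The orthogonal projection of $s$ on $S_m$ and the projection estimator are

$$s_m=\sum_{\lambda\in\Lambda_m}\langle s,\phi_\lambda\rangle\phi_\lambda,\qquad \hat s_m=\sum_{\lambda\in\Lambda_m}Y(\phi_\lambda)\phi_\lambda .$$

Given $\mathrm{pen}:\mathcal M\to\mathbb R^+$, with $\mathrm{pen}(0)=0$ if $0\in\mathcal M$, put

$$\hat\theta_m=\|\hat s_m\|^2-\mathrm{pen}(m),\qquad \hat\theta=\sup_{m\in\mathcal M}\hat\theta_m .$$

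2.2. *The main theorem.*

**THEOREM 1** [Laurent and Massart (2000)]. *Let $r>0$. Suppose that nonnegative numbers $(x_m)_{m\in\mathcal M^*}$ satisfy*

$$n\,\mathrm{pen}(m)\ge (D_m+1)+2\sqrt{(D_m+1)x_m}+2x_m,\qquad m\in\mathcal M^*,\tag{2.1}$$

*and*

$$\Sigma_r=\sum_{m\in\mathcal M^*}D_m^{r/2}e^{-x_m}<\infty .$$

*Then, for every $s\in\mathbb H$, the estimator $\hat\theta$ is almost surely finite and*

$$\mathbb E\left[\Big|\hat\theta-\theta-\frac{2L(s)}{\sqrt n}\Big|^r\right]\le\inf_{m\in\mathcal M}\mathbb E\left[\Big(-\hat\theta_m+\theta+\frac{2L(s)}{\sqrt n}\Big)_+^r\right]+C_1(r)\frac{\Sigma_r+1}{n^r}.\tag{2.2}$$

*In addition, every $m\in\mathcal M$ satisfies*

$$\mathbb E\left[\Big(-\hat\theta_m+\theta+\frac{2L(s)}{\sqrt n}\Big)_+^r\right]\le C_2(r)\left[\|s-s_m\|^{2r}+\frac{D_m^{r/2}+1}{n^r}+\Big(\mathrm{pen}(m)-\frac{D_m}{n}\Big)^r\right].\tag{2.3}$$

*The constants $C_1(r)$ and $C_2(r)$ depend on $r$ alone.*

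COMMENTS. (i) The original statement sums over $\mathcal M$ in the definition of $\Sigma_r$. The value is the same, since $D_0=0$.

(ii) The proof gives explicit constants. For quadratic loss it gives $C_1(2)=4$.

## 3. Proof of the main theorem.

3.1. *A translation inequality for chi-square distributions.*

**LEMMA 1.** *Let $U$ have the $\chi^2$ distribution with $k\ge1$ degrees of freedom, and let $r>0$. For every $x\ge0$,*

$$\mathbb E\big[(U-k-2\sqrt{kx}-2x)_+^r\big]\le e^{-x}\,\mathbb E\big[(U-k)_+^r\big].\tag{3.1}$$

*Moreover, for a constant $c_r$ depending only on $r$,*

$$\mathbb E\big[|U-k|^r\big]\le c_r\,k^{r/2}.\tag{3.2}$$

COMMENTS. (i) Inequality (3.2) and the counting argument for it are classical. We include the argument to keep the proof self-contained. For $r\le2$ it amounts to $\operatorname{Var}U=2k$.

(ii) Integrating (1.3) over $[k,\infty)$ gives
$$\mathbb P\big(U\ge k+2\sqrt{kx}+2x\big)\le e^{-x}\,\mathbb P(U\ge k),$$
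which can also be deduced from Chen (2010). This contains the upper chi-square tail bound of Laurent and Massart. Their extension to weighted sums of squares is not needed for Theorem 1, and we do not reprove it.

PROOF OF LEMMA 1. Put $t=2\sqrt{kx}+2x$ and $y=2\sqrt{x/k}$, so that
$$1+t/k=1+y+y^2/2\le e^y.$$
The density $f(u)$ of $U$ is proportional to $u^{k/2-1}e^{-u/2}$. Hence, for $u\ge k$,

$$\frac{f(u+t)}{f(u)}=\Big(1+\frac tu\Big)^{k/2-1}e^{-t/2}\le\Big(1+\frac tk\Big)^{k/2}e^{-t/2}\le e^{(ky-t)/2}=e^{-x}.$$

This is (1.3), and (3.1) follows:

$$\mathbb E\big[(U-k-t)_+^r\big]=\int_k^\infty(u-k)^rf(u+t)\,du\le e^{-x}\int_k^\infty(u-k)^rf(u)\,du .$$

For (3.2), we may write $U-k=\eta_1+\dots+\eta_k$, where the $\eta_i$ are independent centered $\chi^2(1)$ variables. Let $q=\lceil r/2\rceil$ and expand $\mathbb E[(U-k)^{2q}]$ into terms $\mathbb E[\eta_{i_1}\cdots\eta_{i_{2q}}]$. A term vanishes if some index occurs exactly once. Each remaining term involves at most $q$ distinct indices, so there are at most $k^qq^{2q}$ of them. Each is at most $\mathbb E[\eta_1^{2q}]$ by Hölder's inequality. Since $r\le2q$, Jensen's inequality gives (3.2) with $c_r=q^r\big(\mathbb E[\eta_1^{2q}]\big)^{r/(2q)}$. □

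3.2. *Proof of Theorem* 1. For $m\in\mathcal M$, set

$$V_m=n\Big(\hat\theta_m-\theta-\frac{2L(s)}{\sqrt n}\Big),\qquad p_m=n\,\mathrm{pen}(m),\qquad b_m=\sqrt n\,\|s-s_m\| .$$

Let $W_m=L(s-s_m)/\|s-s_m\|$. If $s=s_m$, let $W_m$ instead be an auxiliary standard normal variable independent of $L$. Since $s-s_m$ is orthogonal to $S_m$, the variables $W_m$ and $L(\phi_\lambda)$, $\lambda\in\Lambda_m$, are independent and standard normal. Therefore

$$U_m=W_m^2+\sum_{\lambda\in\Lambda_m}L(\phi_\lambda)^2$$

has distribution $\chi^2(D_m+1)$. Write $\mu_r=\mathbb E[|W_m|^{2r}]$, which depends only on $r$. Almost surely,

$$\begin{aligned}
n\|\hat s_m\|^2&=n\|s_m\|^2+2\sqrt n\,L(s_m)+U_m-W_m^2,\\
n\theta+2\sqrt n\,L(s)&=n\|s_m\|^2+2\sqrt n\,L(s_m)+b_m^2+2b_mW_m .
\end{aligned}$$

Subtracting, we obtain

$$V_m=U_m-p_m-(W_m+b_m)^2.\tag{3.3}$$

Both risk bounds come from this identity.

*Proof of* (2.2). By (3.3), $V_m\le U_m-p_m$. For $m\in\mathcal M^*$, condition (2.1) and Lemma 1 with $k=D_m+1\le2D_m$ give

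$$\mathbb E\big[(V_m)_+^r\big]\le c_r(2D_m)^{r/2}e^{-x_m}.$$

If $0\in\mathcal M$, then $V_0\le W_0^2$. Thus $V=\sup_{m\in\mathcal M}V_m=n(\hat\theta-\theta-2L(s)/\sqrt n)$ satisfies

$$\mathbb E\big[V_+^r\big]\le\sum_{m\in\mathcal M}\mathbb E\big[(V_m)_+^r\big]\le2^{r/2}c_r\Sigma_r+\mu_r<\infty .$$

For every $m$ we have $V\ge V_m$, so $|V|^r\le V_+^r+(-V_m)_+^r$. In particular $\hat\theta$ is almost surely finite. Taking expectations, dividing by $n^r$ and taking the infimum over $m$ yields (2.2), with $C_1(r)=\max(2^{r/2}c_r,\mu_r)$.

*Proof of* (2.3). By (3.3) again,

$$-V_m\le|U_m-(D_m+1)|+(p_m-D_m)+2W_m^2+2b_m^2 .$$

The four terms on the right are nonnegative, and their sum is at most four times the largest. Hence (3.2) gives

$$\mathbb E\big[(-V_m)_+^r\big]\le4^r\Big[c_r(D_m+1)^{r/2}+(p_m-D_m)^r+2^r\mu_r+2^rb_m^{2r}\Big].$$

Since $(D_m+1)^{r/2}\le2^{r/2}(D_m^{r/2}+1)$, dividing by $n^r$ yields (2.3), with $C_2(r)=8^r(c_r+\mu_r+1)$. □
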